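# The Price of an Unknown Budget in Cold-Start Interviews

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can learn the $d$-dimensional profile of a new user by asking her to rate $b$ distinct items. Common selection heuristics, including forward and backward greedy, rank the items and use $b$ only to decide where to stop. We determine how accurate any method of this form can be.

The error measure is the expected squared profile error, with or without an isotropic ridge term. The benchmark at each budget $b\ge d$ is the best set of $b$ items. We prove that the best single ranking loses a worst-case factor of $(1+o(1))\sqrt d$. With $k$ rankings, of which the best is used at each budget, the factor is $(1+o(1))d^{1/(2k)}$ whenever $d^{1/(2k)}\to\infty$. Hence $\Theta(\log d)$ rankings are necessary and sufficient for a large enough constant factor. In the Gaussian rating model, an interview that may randomize and react to the answers, but is not told $b$, loses $(\frac12+o(1))\sqrt d$.

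The lower bounds are explicit and need no complexity assumption. The matching upper bounds use optimal subsets and are not polynomial-time algorithms.

## 1 Introduction

A recommender based on matrix factorization knows a latent vector for each item, but none for a user who has just joined. Biswas, Lakshmanan and Basu Ray [5] study how to choose $b$ items whose ratings estimate that user's vector most accurately. They call this *optimal interview design* (OID); in statistics it is A-optimal design. They give a hardness result for a factor that tends to 1 as the dimension grows, and they compare thirteen heuristics.

These heuristics have one feature in common. Forward greedy adds items until it has $b$, backward greedy deletes items until $b$ remain, and their lazy versions do the same. The baselines sort by a score or sample at random. Each method therefore returns the first $b$ items of a ranking that does not depend on $b$. This is also unavoidable when a user may leave without warning. We ask *how close to optimal the prefixes of a ranking can be, if the ranking is chosen with unlimited computation*.

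**Our Contributions:** We answer this question up to a factor $1+o(1)$.

The first difficulty is that good interviews of different lengths are partly compatible. A good long interview can be pruned to a reasonable short one, and a short one can be extended. A lower bound must rule out both moves, along with every mixture of the two interviews. We construct instances with at most $3d$ items and $k+1$ budgets on which every ranking loses almost $d^{1/(2k)}$ at all but one of the budgets (Section 5.1).

The second difficulty is that a system can react to the ratings it receives. In the Gaussian model, we show that such a system still loses almost $\sqrt d/2$ (Section 5.2). We also show that a loss of order $\sqrt d$ already occurs with item norms between $1$ and $2d^2$ (Section 5.3).

The third difficulty is to match the leading constants. Pruning and extending suitably chosen optimal sets achieves this (Section 6). The resulting worst-case ratios are as follows.

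| Interview | Budgets | Lower bound | Upper bound |
|---|---|---|---|
| One ranking | $b\ge d$ | $\sqrt d-O(d^{3/8})$ | $\sqrt d+5$ |
| $k$ rankings, with $\rho=(d/a)^{1/(2k)}$ and $1\le a\le d$ | $b\ge d-1+a$ | $\rho-O(\rho^{3/4})$ | $\rho+5$ |
| Adaptive and randomized, Gaussian model | $b\ge d$ | $\frac12\sqrt d-O(d^{3/8})$ | $\frac12\sqrt d+6$ |

The constants in $O(\cdot)$ are absolute. The second row shows that the loss is not confined to $b=d$. For budgets $b\ge(1+\varepsilon)d$ with $1/d\le\varepsilon\le1$, one ranking loses $\Theta(\varepsilon^{-1/2})$.

Section 2 reviews earlier work, Section 3 states the problem, and Section 4 gives two reductions. Section 7 concludes.

## 2 Related Work

**Selection with a Known Budget.** Anava et al. [1] applied optimal design to cold-start items, and Biswas et al. [5] applied it to cold-start users. Nikolov, Singh and Tantipongpipat [15] gave a $d$-approximation for $b=d$ and proved constant-factor hardness there. When items may be repeated, the factor $b/(b-d+1)$ is achievable [10, 15] and equals the integrality gap of the convex relaxation. That gap does not give a lower bound for rankings, because our benchmark is the best actual set. Bansal and Xu [3] proved strong inapproximability under partition constraints.

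**Greedy Selection.** Greedy removal was analyzed by de Hoog and Mattheij [7] and by Avron and Boutsidis [2]; see [9] for recent developments. With $n$ items, it yields a ranking of ratio at most $(n-d+1)/(b-d+1)$. Our Lemma 3 is their removal step. Madan et al. [12] analyzed greedy and local search methods for optimal design. Mussmann [14] bounded the ratio of forward greedy by the maximum initial leverage score plus a constant, and showed that this is tight up to a constant factor. These analyses concern particular algorithms. Our lower bound applies to every ranking.

**Incremental and Interactive Selection.** Orderings with good prefixes have been studied for facility location [6, 11, 13] and for maximization problems [4], where constant ratios are often possible. We take the technique of doubling solution sizes from this literature. Decision-tree interviews appear in [8, 17]. It is standard that the posterior covariance in Gaussian linear regression does not depend on the responses; see, for example, [14].

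We know of no earlier determination of the best ratio, as a function of $d$, for nested A-optimal designs.

## 3 Preliminaries & Problem Statement

### 3.1 Rating Model

There are $n$ items. We divide each item's latent vector by its noise standard deviation and call the result $v_j\in\mathbb R^d$. These vectors are assumed to span $\mathbb R^d$. A user with profile $U$ gives the normalized rating $Y_j=v_j^TU+\varepsilon_j$, where the $\varepsilon_j$ are independent standard Gaussians. Each item is rated at most once, although different items may have equal vectors.

Fix $\gamma\ge0$. For a set $S$ of items, define
$$M_S=\gamma I+\sum_{j\in S}v_jv_j^T,\qquad f(S)=\operatorname{tr}(M_S^{-1}),\qquad \mathrm{OPT}_b=\min_{|S|=b}f(S),$$
with $f(S)=\infty$ if $M_S$ is singular. Adding items never increases $f$.

For $\gamma=0$, $f$ is the OID objective of [5]. For $\gamma>0$, it is the mean squared error of the posterior mean under the prior $U\sim\mathcal N(0,\gamma^{-1}I)$ of probabilistic matrix factorization [16]. We call the latter setting the *Gaussian model*.

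### 3.2 Problem Statement

A *ranking* $\pi$ is an ordering of the items, and $\pi_b$ is the set of its first $b$ items. Its *ratio* at budget $b$ is $f(\pi_b)/\mathrm{OPT}_b$. A budget or set of size $b\ge d$ has *level* $s=b-d+1$.

**Problem 1 (Interview Design with an Unknown Budget).** Given the items and integers $k\ge1$ and $1\le a\le d$, choose rankings $\pi^1,\dots,\pi^k$ to minimize
$$\max_{d-1+a\le b\le n}\ \min_{1\le i\le k}\ \frac{f(\pi^i_b)}{\mathrm{OPT}_b}.$$

Let $P_k(d,a)$ be the supremum of the optimal value over all instances in dimension $d$. Taking $k>1$ models a system that learns enough about the user's patience to choose among $k$ prepared interviews.

An *adaptive interview* chooses each item from the earlier ratings and a private random seed. It is not told $b$. When stopped after $b$ ratings, it outputs an estimate $\hat U_b$. In the Gaussian model, let $Q(d)$ be the supremum over instances of
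$$\inf_{\text{adaptive interviews}}\ \max_{d\le b\le n}\ \frac{E\|\hat U_b-U\|^2}{\mathrm{OPT}_b}.$$
Our bounds on $P_k$ hold for every $\gamma\ge0$, and those on $Q$ hold for every $\gamma>0$.

## 4 Solution Framework

It is easier to control the variance in one direction than the whole trace. Fix a unit vector $c$. If $S$ spans $\mathbb R^d$, put
$$\phi(S)=c^T\Big(\sum_{j\in S}v_jv_j^T\Big)^{-1}c,$$
and otherwise put $\phi(S)=\infty$. The following facts are elementary, and the first two are classical.

**Lemma 1.**

(a) If $c^TU\neq0$, then $\phi(S)\ge (c^TU)^2/\sum_{j\in S}(v_j^TU)^2$.

(b) If $S$ spans and $\sum_{j\in S}\lambda_jv_j=c$, then $\phi(S)\le\sum_j\lambda_j^2$.

(c) Suppose that finitely many inequalities $\phi(S)>t\,\phi(F)$ hold, with $t>0$ and each $F$ spanning. For any $\gamma\ge0$, there is an invertible linear map of the item vectors after which all the inequalities $f(S)>t\,f(F)$ hold.

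*Proof.* Write $M=\sum_{j\in S}v_jv_j^T$. Part (a) is the Cauchy–Schwarz inequality $(c^TU)^2\le(c^TM^{-1}c)(U^TMU)$. For (b),
$$\phi(S)=\sum_j\lambda_jv_j^TM^{-1}c\le\|\lambda\|\sqrt{\phi(S)}.$$

For (c), apply $\Delta=cc^T+\Gamma(I-cc^T)$ to every item. When $\gamma=0$, a spanning set then has
$$f(S)=\phi(S)+\Gamma^{-2}\operatorname{tr}\big((I-cc^T)M^{-1}\big).\tag{1}$$
Sets that do not span keep the value $\infty$. The inequalities therefore hold for large $\Gamma$.

When $\gamma>0$, also multiply all vectors by $\kappa$. As $\kappa\to\infty$, the quantity $\kappa^2f(S)$ tends to the value for $\gamma=0$, even when that value is infinite. Finitely many strict inequalities survive for large $\kappa$. ∎

The next lemma reduces adaptive interviews to random rankings.

**Lemma 2.** In the Gaussian model, let $\pi$ be the random order in which an adaptive interview asks the items if it is never stopped. Then $E\|\hat U_b-U\|^2\ge E f(\pi_b)$, with equality when $\hat U_b$ is the posterior mean.

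*Proof.* Condition on the seed and the first $b$ ratings. Each choice of item is determined by the seed and the earlier ratings. The likelihood of $U$ is thus proportional to $\prod_{j\in\pi_b}\exp(-(Y_j-v_j^TU)^2/2)$. So the posterior is Gaussian with covariance $M_{\pi_b}^{-1}$. The conditional error is at least the trace of this matrix, with equality at the posterior mean. ∎

In particular, $\mathrm{OPT}_b$ is also the least error of any adaptive interview that *is* told $b$.

## 5 Technical Results

### 5.1 Lower Bound for Rankings

**Theorem 1.** Let $\gamma\ge0$, $k\ge1$ and $1\le a\le d$, and suppose that $\rho=(d/a)^{1/(2k)}\ge10^6$. There is an instance in dimension $d$ with at most $3d$ items, and there are $k+1$ budgets in $[d-1+a,\,2d]$, with the following property. Every ranking has ratio greater than $\rho-13\rho^{3/4}$ at all but at most one of these budgets. Consequently,
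$$P_k(d,a)\ge\rho-13\rho^{3/4}.$$

The instance has one target coordinate and $k$ blocks of auxiliary coordinates. Each block can be measured either directly or through very precise comparisons, which we call keys. The target is seen only through probes, whose ratings also depend on the blocks.

A probe intended for a long interview is useless until *every* key of its block has been asked. In a short interview, however, those keys displace the direct measurements that the other probes need.

**Construction.** Put
$$r=\lfloor\rho-8\rho^{3/4}\rfloor,\qquad \delta=r^{-1/4},\qquad s_i=ar^{2i}\ \ (0\le i\le k),\qquad t_\ell=\big\lceil3\delta d\,r^{(\ell-k)/2}\big\rceil\ \ (1\le\ell\le k).$$
Since $\rho\ge10^6$, we have $r\ge0.7\rho$. It follows that $r/\rho\le1-7\delta\le1-r^{-2}$, and so
$$\sum_{i=0}^ks_i\le\frac{d\,(r/\rho)^{2k}}{1-r^{-2}}\le\frac{dr}{\rho}\le(1-7\delta)d.\tag{2}$$
Also $\sum_\ell t_\ell\le k+6\delta d$. Since $d\ge r^{2k}$, we have $2k+1\le r^k\le\delta d$. These bounds give $1+\sum_{\ell=1}^k(s_\ell+t_\ell+1)\le d$. We can therefore choose integers $m_\ell$ with
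$$m_\ell\ge s_\ell+t_\ell,\qquad 1+\sum_{\ell=1}^k(m_\ell+1)=d.$$

The coordinates of a profile $U$ are a target $z$ and, for each block $\ell$, a center $y_\ell$ and leaves $x_{\ell,1},\dots,x_{\ell,m_\ell}$. Take $c$ with $c^TU=z$. Put
$$\alpha=\sqrt{\frac{\delta}{a\,r^{k-1}d}},\qquad N=kr,$$
$$X_\ell=\sum_{u=1}^{m_\ell}x_{\ell,u},\qquad L_\ell=N\sum_{u=1}^{m_\ell}2^u(x_{\ell,u}-y_\ell),\qquad L_0=0.$$

We specify an item $v$ by its *reading*, the linear form $v^TU$. The constant $\Lambda$ below will be taken large.

| Item | Reading | Number |
|---|---|---|
| Direct item of leaf $(\ell,u)$ | $x_{\ell,u}$ | one per leaf |
| Key of leaf $(\ell,u)$ | $\Lambda(x_{\ell,u}-y_\ell)$ | one per leaf |
| Probe of type $i$, for $0\le i\le k$ | $r^{-i/2}\big(z+L_i+\alpha\sum_{\ell>i}X_\ell\big)$ | $s_i$ |

By (2), there are at most $3d$ items, and the budgets $b_i=d-1+s_i$ lie in $[d-1+a,\,2d]$. Define
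$$\theta_i=\frac{1}{(1+2\delta)\,a\,r^{i-1}}.$$
The theorem rests on the next two claims.

**Claim 1.** For every ranking $\pi$, at most one index $i\in\{0,\dots,k\}$ satisfies $\phi(\pi_{b_i})<\theta_i$.

**Claim 2.** If $\Lambda$ is large enough, then for each $i$ there is a spanning set $F_i$ of size $b_i$ with $\phi(F_i)<(1+2\delta)/(ar^i)$.

*Proof of Claim 2.* Let $F_i$ consist of the following items:

- all $s_i$ probes of type $i$;
- all keys and one direct item of block $i$, if $i\ge1$;
- all direct items and one key of every other block.

Each block contributes $m_\ell+1$ items, and they span its coordinates. Hence $F_i$ spans and has size $b_i$.

We write $z$ as a combination of the readings. Use the coefficient $r^{i/2}/s_i$ on each probe, $-\alpha$ on each direct item of the blocks $\ell>i$, and $-N2^u/\Lambda$ on the key of leaf $(i,u)$.

The squared coefficients of the probes sum to $1/(ar^i)$. Direct items are used only when $i\le k-1$, and their squared coefficients sum to at most $\alpha^2d\le\delta/(ar^i)$. The contribution of the keys tends to zero as $\Lambda\to\infty$. Lemma 1(b) finishes the proof. ∎

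We prepare for Claim 1 with two estimates. Each uses Lemma 1(a) with a profile that has $z=1$ and small readings on $S$. The first says that a single missing key disables the corresponding probes.

**Claim 3.** Let $1\le j\le k$. If $S$ misses at least one key of every block $\ell\ge j$, then $\phi(S)\ge\theta_j$.

*Proof.* In each block $\ell\ge j$, choose a leaf $u_\ell$ whose key is missing. Set $z=1$, and set all other coordinates to zero except for these leaves. For $\ell=k,k-1,\dots,j$ in turn, put
$$x_{\ell,u_\ell}=-\frac{1+\alpha\sum_{\ell'>\ell}X_{\ell'}}{N2^{u_\ell}}.$$
We have $\alpha\le1$ and $1+k/N\le2\le2^{u_\ell}$, so induction gives $|x_{\ell,u_\ell}|\le1/N$.

All probes of type at least $j$ read zero, as do all keys in $S$. The squared readings of the direct items sum to at most $k/N^2\le r^{-2}$. A probe of type $i<j$ has squared reading at most $r^{-i}(1+1/r)^2$, and there are $ar^{2i}$ such probes. Therefore
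$$\sum_{v\in S}(v^TU)^2\le r^{-2}+\frac{(1+1/r)^2}{1-1/r}\,ar^{j-1}\le(1+2\delta)\,ar^{j-1}=\frac1{\theta_j}.\qquad∎$$

The second estimate says that a short interview cannot afford to collect keys for later use.

**Claim 4.** Let $0\le i<\ell\le k$. If $|S|=b_i$ and $S$ contains at least $t_\ell$ keys of block $\ell$, then $\phi(S)\ge\theta_i$.

*Proof.* We may assume that $S$ spans. Then every $S'\subseteq S$ satisfies
$$|S'|-\operatorname{rank}S'\le|S|-d=s_i-1.$$
This has two consequences. First, $S$ contains at most $s_i$ probes of each type. Second, at most $s_i$ leaves of block $\ell$ have both their key and their direct item in $S$. Indeed, $e$ such leaves give $2e$ items of rank at most $e+1$.

Let $T$ be the set of leaves of block $\ell$ whose keys belong to $S$. Set $z=1$, and set the coordinates of all other blocks to zero. For a number $\beta>0$ to be chosen, put
$$y_\ell=-\beta,\qquad x_{\ell,u}=-\beta\quad(u\in T).$$
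If some leaves lie outside $T$, let $u^*$ be the largest of them and put
$$\omega=\sum_{u\notin T,\ u<u^*}2^{u-u^*}\in[0,1),\qquad x_{\ell,u^*}=-(1+\omega)\beta.$$
Set the remaining leaves to zero.

This choice gives $L_\ell=0$. Leaves in $T$ contribute nothing to $L_\ell$. The leaves outside $T$ and below $u^*$ contribute $N2^{u^*}\omega\beta$ in total, and $u^*$ contributes the negative of this amount.

Moreover, $X_\ell=-\beta t'$ for some $t'\ge|T|\ge t_\ell$ that does not depend on $\beta$. Choose $\beta=1/(\alpha t')$, so that $z+\alpha X_\ell=0$.

Now all keys in $S$ read zero, and so do all probes of type less than $\ell$. A probe of type $j\ge\ell$ reads $r^{-j/2}$. The probes in $S$ thus contribute at most
$$s_i\sum_{j>i}r^{-j}\le\frac{ar^{i-1}}{1-1/r}$$
to the sum of squared readings.

At most $s_i$ direct items in $S$ belong to leaves in $T$, and each reads $-\beta$. The only other direct item with a nonzero reading is that of $u^*$. So the direct items contribute at most $(s_i+4)\beta^2\le5s_i/(\alpha t_\ell)^2$. Using $d/a\ge r^{2k}$, $\ell\ge i+1$ and $\delta^4r=1$, we get
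$$(\alpha t_\ell)^2\ge9\delta^3\,\frac da\,r^{\ell+1-2k}\ge9\delta^3r^{i+2}=\frac{9r^{i+1}}{\delta}.$$
Hence
$$\sum_{v\in S}(v^TU)^2\le\Big(\frac1{1-1/r}+\frac{5\delta}9\Big)ar^{i-1}\le\frac1{\theta_i}.\qquad∎$$

**Proof of Claim 1:** Suppose that $i<j$ and $\phi(\pi_{b_j})<\theta_j$. By Claim 3, $\pi_{b_j}$ contains all keys of some block $\ell\ge j$. The prefix $\pi_{b_i}$ is shorter by $s_j-s_i\le s_\ell$ items. It therefore contains at least $m_\ell-s_\ell\ge t_\ell$ of these keys. Claim 4 gives $\phi(\pi_{b_i})\ge\theta_i$. ∎

**Proof of Theorem 1:** By Claim 2, every set $S$ of size $b_i$ with $\phi(S)\ge\theta_i$ satisfies
$$\phi(S)>\frac{r}{(1+2\delta)^2}\,\phi(F_i).$$
Lemma 1(c) transfers these finitely many inequalities to $f$, and $\mathrm{OPT}_{b_i}\le f(F_i)$. Also
$$\frac r{(1+2\delta)^2}\ge r-4r^{3/4}\ge\rho-13\rho^{3/4}.$$
Claim 1 now gives the assertion about a single ranking. Given $k$ rankings, at least one of the $k+1$ budgets is exceptional for none of them. This proves the bound on $P_k(d,a)$. ∎

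### 5.2 Lower Bound for Adaptive Interviews

**Theorem 2.** In the Gaussian model, $Q(d)\ge\frac12(\sqrt d-13d^{3/8})$ for $d\ge10^{12}$. This holds even if the budget is promised to be one of two known values.

*Proof.* Take the instance of Theorem 1 with $k=a=1$. Every realization of the random order $\pi$ has ratio greater than $\sqrt d-13d^{3/8}$ at one of the two budgets at least. So for one of these budgets, this event has probability at least $1/2$. Apply Lemma 2 at that budget. ∎

### 5.3 Polynomially Bounded Items

The weights $2^u$ make the coefficients in Theorem 1 exponentially large. They serve to obtain the leading constant. The order $\sqrt d$ does not need them, as the next example shows.

**Example 1.** Let $\gamma=0$, and let $d$ be a positive multiple of 4. We give $3d-1$ items with norms in $[1,2d^2]$ for which every ranking has ratio at least $\sqrt d/10$ at budget $d$ or at budget $b'=5d/4-1$.

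Start with the following items:

- the coordinate vectors $e_1,\dots,e_d$;
- the keys $d(e_j-e_1)$, for $2\le j\le d$;
- $d$ copies of $(2\sqrt d)^{1/2}e_1$.

Take $c=d^{-1/2}(1,\dots,1)^T$, and apply the map $\Delta$ of Lemma 1 with $\Gamma=d$. The resulting norms lie in the stated range. By (1), $\phi(S)\le f(S)\le\operatorname{tr}M^{-1}$, where $\phi$ and $M$ refer to the items before the map.

The coordinate vectors give $\mathrm{OPT}_d\le1+1/d$ by (1). Next take all keys and $d/4$ of the copies. These estimate $U_1$ with variance $2d^{-3/2}$ and, independently, each $U_j-U_1$ with variance $d^{-2}$. Thus $\mathrm{OPT}_{b'}\le2/\sqrt d+1/d$.

Suppose that $\pi_{b'}$ misses at least $d/4$ keys, and let $Z$ be the set of their indices. Lemma 1(a), applied to the indicator vector of $Z$, gives $\phi(\pi_{b'})\ge|Z|/d\ge1/4$. The ratio at $b'$ is then at least $\sqrt d/10$.

Otherwise $\pi_{b'}$ contains at least $3d/4$ keys, so $\pi_d$ contains at least $d/2$. We may assume that $\pi_d$ is a basis. Let $T$ consist of $1$ and the indices of the keys in $\pi_d$. Apart from these $|T|-1$ keys, at most one item of $\pi_d$ is supported in $T$. The indicator vector of $T$ therefore gives
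$$\phi(\pi_d)\ge\frac{|T|^2/d}{2\sqrt d}\ge\frac{\sqrt d}8.$$
The ratio at $d$ is then at least $\sqrt d/10$. ∎

## 6 Algorithms

We now show that Theorems 1 and 2 are asymptotically tight. The procedures in this section are given access to optimal sets.

**Theorem 3.** For all $\gamma\ge0$, $k\ge1$ and $1\le a\le d$, we have $P_k(d,a)\le(d/a)^{1/(2k)}+5$.

**Theorem 4.** For every instance and every $\gamma\ge0$, some random choice between at most two rankings satisfies $Ef(\pi_b)\le(\frac12\sqrt d+6)\,\mathrm{OPT}_b$ for all $d\le b\le n$. In particular, $Q(d)\le\frac12\sqrt d+6$.

### 6.1 Pruning and Extending

Add infinitely many zero vectors to the items, so that every level exists. This leaves $\mathrm{OPT}_b$ unchanged for $b\le n$. At the end we delete the zero vectors from a ranking and append any unlisted items, which cannot worsen any prefix.

Let $O_s$ be an optimal set of level $s$, and put
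$$g(s)=f(O_s),\qquad h(s)=s\,g(s).$$
The following lemma is the removal step of [2, 7]. We include the proof to cover $\gamma>0$.

**Lemma 3.** If $S$ has level $s\ge2$ and $f(S)<\infty$, then some $j\in S$ satisfies $f(S\setminus\{j\})\le\frac s{s-1}f(S)$.

*Proof.* Put $\lambda_j=v_j^TM_S^{-1}v_j\in[0,1]$ and $\mu_j=v_j^TM_S^{-2}v_j$. Then
$$\sum_{j\in S}(1-\lambda_j)\ge|S|-d=s-1,\qquad\sum_{j\in S}\mu_j\le f(S).$$
So some $j$ has $\lambda_j<1$ and $\mu_j/(1-\lambda_j)\le f(S)/(s-1)$. By the Sherman–Morrison formula, deleting $j$ increases $f$ by exactly $\mu_j/(1-\lambda_j)$. ∎

Thus $g$ is nonincreasing and $h$ is nondecreasing.

**Overview.** For integers $p\ge1$ and $q\ge2p$, define a ranking $\pi(p,q)$ as follows. Run backward greedy on $O_p$ until $d$ items remain. List these items, and then the deleted items in reverse order of deletion. After that, list the items of $O_q,O_{2q},O_{4q},\dots$ in turn, skipping those already listed.

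**Lemma 4.** The ratio of $\pi(p,q)$ at level $s$ is at most

(a) $h(p)/h(s)\le p/s$, if $s\le p$;

(b) $g(p)/g(s)\le s/p$, if $s\ge p$;

(c) $4+2d/q$, if $s\ge p+q+d-1$;

(d) $4+d/p$, if $s\ge p$ and $q=2p$.

*Proof.* For $s\le p$, repeated use of Lemma 3 bounds the error by $(p/s)g(p)$, which gives (a). For $s\ge p$, the prefix contains $O_p$, which gives (b).

For $j\ge1$, put $\tau_j=p+(2^j-1)q+j(d-1)$. The prefix of level $\tau_j$ contains $O_{2^{j-1}q}$. If $\tau_j\le s<\tau_{j+1}$, the monotonicity of $h$ bounds the ratio by
$$\frac{s}{2^{j-1}q}\le\frac{2^{j+1}q+(j+1)d}{2^{j-1}q}\le4+\frac{2d}q.$$
This proves (c). When $q=2p$, part (b) gives a ratio of at most $3+d/p$ for $p\le s<\tau_1$, and (c) covers the larger levels. This proves (d). ∎

### 6.2 Deterministic Rankings

**Proof of Theorem 3:** Let $\rho=(d/a)^{1/(2k)}$, $w=\lceil\rho\rceil+4$ and $p_i=aw^{2i-1}$. Use the rankings $\pi(p_i,2p_i)$ for $1\le i\le k$.

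By Lemma 4(a) and (b), the $i$th ranking has ratio at most $w$ on the levels in $[p_i/w,\,p_iw]$. These intervals cover $[a,\,aw^{2k}]$. By Lemma 4(d), the last ranking has ratio at most $4+d/p_k\le4+\rho\le w$ at every level $s\ge p_k$. Finally, $w\le\rho+5$. ∎

**Corollary 1.** For each fixed $t\ge7$, the least $k$ with $P_k(d,1)\le t$ is $\Theta(\log d)$.

*Proof.* By Theorem 3, $k=\lceil\log_2d\rceil$ suffices for $d\ge2$. Conversely, if $P_k(d,1)\le t$, then Theorem 1 forces $d^{1/(2k)}\le\max\{10^6,2t\}$. ∎

### 6.3 Randomized Rankings

**Proof of Theorem 4:** Put $q_0=\lceil4\sqrt d\rceil$ and $D=d+2q_0$, so that $D\le(\sqrt d+4)^2$. For $1\le p\le D$, let $\pi^p=\pi(p,\max\{2p,q_0\})$.

At every level $s\ge D$, each $\pi^p$ has ratio at most $4+\sqrt d/2$. This follows from Lemma 4(d) if $2p\ge q_0$, and from Lemma 4(c) otherwise. It remains to handle the levels $s\le D$.

Put $B=\sqrt D/2$. If some $p\le D$ has both $h(p)/h(1)\le B$ and $g(p)/g(D)\le B$, then $\pi^p$ has ratio at most $B$ on these levels, and we are done.

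Otherwise, every $s\le D$ satisfies
$$h(s)/h(1)>B\quad\text{or}\quad g(s)/g(D)>B.\tag{3}$$
Let $G=g(1)/g(D)$ and $H=h(D)/h(1)$, so that $GH=D=4B^2$. Applying (3) at $s=1$ and $s=D$ gives $G>B$ and $H>B$. Hence $G<4B$ and $H<4B$.

At level $s\le D$, the ratio of $\pi^1$ is at most $g(1)/g(s)\le G$. The ratio of $\pi^D$ is at most $h(D)/h(s)\le H$. By (3), at least one of $g(1)/g(s)$ and $h(D)/h(s)$ is less than 4.

Choose $\pi^1$ with probability $H/(G+H)$, and $\pi^D$ otherwise. The expected ratio at level $s$ is at most
$$4+\frac{GH}{G+H}\le4+\frac{\sqrt D}2\le\frac{\sqrt d}2+6.$$
The bound on $Q(d)$ follows from Lemma 2, using the posterior mean as the estimate. ∎

**Budgets below $d$.** When $\gamma>0$, budgets $b<d$ are also meaningful. By eigenvalue interlacing, deleting one item increases $f$ by at most $1/\gamma$. Also $\mathrm{OPT}_b\ge(d-b)/\gamma$. Therefore
$$f(\pi_b)\le f(\pi_d)+\mathrm{OPT}_b.$$
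Since $\mathrm{OPT}_d\le\mathrm{OPT}_b$, Theorem 3 with $a=1$ and Theorem 4 extend to all budgets after adding 1 to their bounds.

## 7 Conclusion

On budgets $b\ge d$, the best possible worst-case ratio of a method that uses the budget only as a stopping rule is $(1+o(1))\sqrt d$. No choice of greedy rule, item score or acceleration can improve on this. In the Gaussian model, randomization and feedback together gain asymptotically a factor of two. Coarse knowledge of the budget helps much more: a choice among $k$ rankings reduces the exponent from $1/2$ to $1/(2k)$.

These are worst-case statements for large $d$. We have not optimized the lower-order terms, and the lower bounds give no information at $d=20$, the dimension used in the experiments of [5]. We leave open whether the leading constant 1 can be attained with polynomially bounded coefficients. We also leave open the exact constant price of a single ranking when all budgets are much larger than $d$.
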